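\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{coro}[defn]{Corollary}
\newtheorem{fact}[defn]{Fact}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\db}[2]{\langle #1\rangle_{#2}}
\newcommand{\cd}[2]{\overline{\langle #1\rangle}_{#2}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Darwiche--Pearl Postulates Have an Undecidable Logic on Partially Ordered Belief States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief bases with partially ordered priorities induce preference models, whose plausibility relation need not be total. The semantic postulates of Darwiche and Pearl have been carried over to these models, with the aim of reasoning about all iterated revision operators that satisfy them. This work shows that such reasoning is undecidable. No algorithm decides whether finitely many statements about an agent's conditional beliefs, before and after revision, entail another one under the postulates, even with only two fixed revision inputs. Over finite priority graphs of unrestricted size and vocabulary, entailment is not recursively enumerable, so it has no sound and complete effective proof system. Consequently, no decidable condition on an agent's revision behaviour characterises the postulates on preference models. We also show that the first three postulates suffice for undecidability, while each proper subset of these three has a decidable entailment problem over arbitrary preference models.
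\end{abstract}

\section{Introduction}

Since the work of Alchourr\'on, G\"ardenfors and Makinson (1985), belief change has been studied through representation theorems, which match conditions on what an agent believes with conditions on a structure behind her beliefs. For iterated revision, the standard result is that of Darwiche and Pearl (1997). It matches four postulates on beliefs with four constraints, DP-1 to DP-4, on the change of a total preorder of worlds.

An agent who stores a belief base with incomparable priorities need not have a total preorder. Her state is described by a priority graph (Liu 2011), which induces a preference model. Souza, Moreira and Vieira (2019) impose the constraints of Darwiche and Pearl on these models and give sufficient conditions for a transformation of priority graphs to obey them. Their wider aims are to connect the syntactic and semantic theories of iterated change, and to use Dynamic Preference Logic to reason about whole classes of operators.

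Both aims depend on one question: what do the postulates imply about an agent's beliefs? Suppose we are given finitely many statements of the form ``after these revisions, the agent believes $\beta$ conditionally on $\alpha$'', and we ask whether another such statement follows. Without revisions this is preferential entailment, which is coNP-complete (Lehmann and Magidor 1992). For total preorders it is decidable by a small model argument. For a fixed policy such as lexicographic revision it is decidable by reduction axioms (van Benthem 2007).

In this work we answer the question for preference models. As is usual for these models, distinct worlds may agree on all the atoms that the statements mention. We prove the following.
\begin{enumerate}
\item Entailment under DP-1 to DP-4 is undecidable, and over finite priority graphs it is not recursively enumerable (Theorem~\ref{th:main}). It is enough to speak of the initial state and of its revisions by two fixed atoms. Adding faithfulness to AGM or the postulate of Independence makes no difference.
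\item The Dynamic Preference Logic of these operators is undecidable, and has no effective axiomatisation over finite models (Corollary~\ref{co:dpl}).
\item The representation theorem of Darwiche and Pearl has no effective counterpart for preference models. It is undecidable whether a finite table of revision behaviour comes from a structure obeying the postulates (Corollary~\ref{co:rep}).
\item DP-1, DP-2 and DP-3 already give undecidability. Over arbitrary preference models, entailment becomes decidable if any of these three is dropped, or if only a single revision is mentioned (Theorem~\ref{th:dec}).
\end{enumerate}

The source of these results is a free group hidden in the postulates. Comparisons made before and after a revision can be composed, and they cancel like a generator and its inverse. DP-3 then places an order on the group. Our countermodels revise by shifting ranks, as in Spohn (1988), but the ranks lie in this ordered group.

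The next section gives the background. We then describe the cancellation laws, use them to encode Post's correspondence problem, and derive the negative results. After that we treat the decidable cases, discuss related work and conclude.

\section{Background}

Formulas are propositional, over a countably infinite set $P$ of atoms. We use the models of Souza, Moreira and Vieira (2019).

\begin{defn}
A preference model is a tuple $\langle W,\leq,v\rangle$, where $v:P\to 2^W$ and $\leq$ is a reflexive and transitive relation on $W$ whose strict part $<$ is well-founded. We write $\ext\varphi$ for the set of worlds satisfying $\varphi$, and $\Min_\leq X$ for the set of $<$-minimal elements of $X$.

A priority graph, or P-graph, is a set $\Phi$ of formulas with a strict partial order $\prec$. It induces $\leq$ if $w\leq w'$ holds exactly when, for each $\varphi\in\Phi$ true at $w'$ and false at $w$, some $\psi\prec\varphi$ is true at $w$ and false at $w'$.
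\end{defn}

A revision by $\varphi$ replaces $\leq$ with a preference relation $\leq_*$ on the same worlds. We consider seven postulates.
\begin{description}
\item[(DP-1)] If $w,w'\in\ext\varphi$, then $w\leq_*w'$ iff $w\leq w'$.
\item[(DP-2)] If $w,w'\notin\ext\varphi$, then $w\leq_*w'$ iff $w\leq w'$.
\item[(DP-3)] If $w\in\ext\varphi$, $w'\notin\ext\varphi$ and $w<w'$, then $w<_*w'$.
\item[(DP-4)] If $w\in\ext\varphi$, $w'\notin\ext\varphi$ and $w\leq w'$, then $w\leq_*w'$.
\item[(DP-4$'$)] If $w\in\ext\varphi$, $w'\notin\ext\varphi$ and $w'<_*w$, then $w'<w$.
\item[(Ind)] If $w\in\ext\varphi$, $w'\notin\ext\varphi$ and $w\leq w'$, then $w<_*w'$.
\item[(Faith)] If $\ext\varphi\neq\emptyset$, then $\Min_{\leq_*}W=\Min_\leq\ext\varphi$.
\end{description}
DP-4 and DP-4$'$ are equivalent on total preorders. We list both so that the negative results do not depend on a choice between them. Ind is due to Booth and Meyer (2006) and Jin and Thielscher (2007). A set $\Gamma$ of these postulates is \emph{strong} if it contains DP-1, DP-2 and at least one of DP-3, DP-4, DP-4$'$ and Ind.

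\begin{defn}
A revision structure consists of $W$, $v$ and a preference relation $\leq_\sigma$ on $W$ for each finite sequence $\sigma$ of formulas. For the empty sequence $\eps$ we also write $\leq$. It is a $\Gamma$-structure if each passage from $\leq_\sigma$ to $\leq_{\sigma\varphi}$ satisfies $\Gamma$ with input $\varphi$. It is a base structure if each $\leq_\sigma$ is induced by a finite P-graph.
\end{defn}

A dynamic operator maps a preference model and a formula to a revised model, and so generates a revision structure from any initial model. Likewise, any transformation of finite P-graphs generates base structures. We do not require it to treat equivalent graphs alike.

\begin{defn}
A statement is an expression $[\sigma]B(\beta\mid\alpha)$. It holds in a structure if $\Min_{\leq_\sigma}\ext\alpha\subseteq\ext\beta$. For a finite set $K$ of statements, $K\vDash_\Gamma\chi$ means that $\chi$ holds in every $\Gamma$-structure satisfying $K$. The relation $\vDash^b_\Gamma$ is defined in the same way over base $\Gamma$-structures.
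\end{defn}

We omit $[\eps]$. If $\alpha\wedge\beta$ is inconsistent, well-foundedness gives
\begin{equation}\label{eq:below}
[\sigma]B(\beta\mid\alpha\vee\beta)\text{ holds iff every }x\vDash\alpha\text{ has some }y<_\sigma x\text{ with }y\vDash\beta.
\end{equation}

Let $T$ be the set of prefixes of the sequences occurring in $K$ and $\chi$. A countermodel needs to be specified only on $T$. The other orders can be supplied by lexicographic revision, which places all $\varphi$-worlds strictly below the rest and keeps the order within both parts. It satisfies all seven postulates.

\begin{fact}\label{fa:base}
$K\nvDash^b_\Gamma\chi$ iff some $\Gamma$-structure with finitely many worlds is a countermodel. Hence the complement of $\vDash^b_\Gamma$ is recursively enumerable.
\end{fact}
\begin{proof}
In a base countermodel, $K$, $\chi$ and the graphs for $\sigma\in T$ mention finitely many atoms. Worlds agreeing on these atoms are tied in all these orders, so we may keep one world from each class. Conversely, name the worlds of a finite countermodel by fresh atoms, and complete it lexicographically outside $T$. Then $\leq_\sigma$ is induced by the formulas defining the sets $\{y:y\leq_\sigma x\}$, with empty priority relation.
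\end{proof}

Our reduction starts from the modified form of Post's problem. An \emph{instance} $J$ consists of a finite set $I\cup\{0\}$ of indices, with $0\notin I$, and two homomorphisms $g,h$ sending indices to non-empty words over a finite alphabet $\Sigma$. A \emph{candidate} is a word $w\in 0I^*$. It is a \emph{solution} if $g(w)=h(w)$, and a \emph{partial solution} if one of these two words is a prefix of the other. We call $J$ \emph{blocked} if it has no solution and only finitely many partial solutions.

\begin{fact}\label{fa:post}
No decidable set contains all solvable instances and no blocked instance.
\end{fact}

This follows from the textbook reduction (Hopcroft and Ullman 1979, Chapter 8). It turns a deterministic Turing machine and its input into an instance that is solvable iff the machine accepts. The partial solutions spell initial parts of the computation, and the shorter word cannot pass a halting non-accepting state. Rejecting computations therefore give blocked instances, and acceptance and rejection are recursively inseparable.

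\section{Debts and Credits in Iterated Revision}

We first describe the algebra by which comparisons from different orders compose. Let $\Delta$ be a finite set of \emph{accounts}. Each account $a$ gives two letters, the \emph{debt} $a$ and the \emph{credit} $\bar a$.

\begin{defn}
A settlement of a word is a set of non-crossing arcs with pairwise distinct endpoints, each joining a debt and a credit of the same account, in either order, such that every debt lies on an arc. Credits may be left unused. A word is settled if it has a settlement.
\end{defn}

By inspecting its first letter, we see that a non-empty settled word has one of three forms: a single credit; a concatenation of two non-empty settled words; or $au\bar a$ or $\bar aua$ with $u$ settled.

Read $\bar a$ as $a^{-1}$ in the free group on $\Delta$. Let $C$ be the set of products of conjugates of credits, including the empty product. It is closed under products and conjugation. The following is a form of the known test for quasipositive words (see Orevkov 2004). We include the proof.

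\begin{prop}\label{pr:cone}
A word is settled iff its value lies in $C$.
\end{prop}
\begin{proof}
From left to right, use induction on the three forms. Conversely, every element of $C$ is the value of a concatenation of words $u\bar au^{-1}$, and such a concatenation is settled. It remains to show that inserting or deleting an adjacent pair $a\bar a$ or $\bar aa$ preserves settledness.

An inserted pair can be joined by an arc. Consider a deleted pair whose letters are not joined to each other. Its debt is joined to some credit $c$. If its credit is unused, leave $c$ unused. Otherwise its credit is joined to a debt $d$, and we join $c$ to $d$. No remaining arc separates $c$ from the deleted debt, the two deleted letters from each other, or the deleted credit from $d$. So the new arc crosses none of them.
\end{proof}

Two accounts can do the work of any number. For $\Delta=\{a_1,\dots,a_n\}$, define a homomorphism by $\theta(a_i)=b^ia\bar b^{\,i}$ and $\theta(\bar a_i)=b^i\bar a\bar b^{\,i}$.

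\begin{prop}\label{pr:two}
A word $u$ is settled iff $\theta(u)$ is settled.
\end{prop}
\begin{proof}
The map $\theta$ induces a group homomorphism sending credits to conjugates of $\bar a$, so Proposition~\ref{pr:cone} gives one direction. For the other, take a settlement of $\theta(u)$. This word has equally many letters $b$ and $\bar b$, so all of them are used. Hence any arc encloses equally many of the two. An arc of account $a$, from the image of a letter of account $a_i$ to the image of a later letter of account $a_j$, encloses $j-i$ more letters $b$ than $\bar b$. Thus $i=j$, and the arcs of account $a$ give a settlement of $u$.
\end{proof}

We now interpret the accounts $a$ and $b$ by revisions with two atoms $p$ and $q$. A debt is a descent in the revised order followed by a descent in the initial one. A credit uses the two orders the other way round.

\begin{defn}\label{de:real}
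Let $x,y\vDash\neg p\wedge\neg q$. The debt $a$ leads from $x$ to $y$ if $y<e<_px$ for some $e\vDash p$. The credit $\bar a$ leads from $x$ to $y$ if $y<_pe<x$ for some $e\vDash p$. For $b$ and $\bar b$, replace $p$ with $q$. Words lead from world to world by composition.
\end{defn}

\begin{prop}\label{pr:sound}
Let $\Gamma$ be strong. If a non-empty settled word leads from $x$ to $y$ in a $\Gamma$-structure, then $y<x$.
\end{prop}
\begin{proof}
We use induction on the three forms. Concatenation follows from transitivity, and by symmetry we need only treat account $a$.

Suppose the word is $\bar a$, so that $y<_pe<x$. DP-4$'$ gives $y<e<x$. Each of DP-3, DP-4 and Ind gives $e\leq_px$, so $y<_px$, and then $y<x$ by DP-2.

Suppose it is $au\bar a$. By induction there are $p$-worlds $e,e'$ and $\neg p$-worlds $x',y'$ with
\[y<_pe'<y'\leq x'<e<_px.\]
Then $e'<e$, so $e'<_pe$ by DP-1. Hence $y<_px$, and $y<x$ by DP-2.

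Suppose it is $\bar aua$. Now
\[y<e'<_py'\leq x'<_pe<x.\]
DP-2 gives $y'\leq_px'$, so $e'<_pe$. By DP-1, $e'<e$, and hence $y<x$.
\end{proof}

\section{Deriving Belief Statements from Post's Problem}

Fix an instance $J$. We shall build words that can be settled in two different ways, according to their last letter. Both ways will succeed only when the word encodes a solution.

The words have six rows. The accounts are $\db{\xi}{r}$ for $\xi\in\Sigma$ and $r=1,2$, $\db{i}{r}$ for each index $i$ and $r=3,\dots,6$, and three markers $m,z_1,z_2$. For a word $u$, we write $\db{u}{r}$ and $\cd{u}{r}$ for its letter-by-letter copies as debts and as credits, without reversal. Define homomorphisms on indices by
\begin{align*}
E_1(i)&=\Big(\prod_{\xi\text{ in }g(i)}\db{\xi}{1}\cd{\xi}{2}\Big)\cd{i}{4}, &
E_2(i)&=\cd{i}{3}\prod_{\xi\text{ in }h(i)}\cd{\xi}{1}\db{\xi}{2},\\
E_3(i)&=\db{i}{3}\,\cd{h(i)}{2}\,\cd{i}{6}, &
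E_4(i)&=\cd{g(i)}{1}\,\cd{i}{5}\,\db{i}{4},\\
E_5(i)&=\db{i}{5}\,\cd{i}{4}\,\cd{i}{6}, &
E_6(i)&=\cd{i}{3}\,\cd{i}{5}\,\db{i}{6},
\end{align*}
where products run through the letters in order. For a tuple $\vec w=(w_1,\dots,w_6)$ of candidates, let the row $R_r$ be $E_r(w_r)$ if $r$ is odd, and its mirror image if $r$ is even. Put
\[U(\vec w)=R_1\,\bar m\,R_2\,\bar z_2\,R_3\,m\,R_4\,\bar z_1\,R_5\,\bar m\,R_6.\]

\begin{prop}\label{pr:rows}
For every tuple $\vec w$ of candidates:
\begin{enumerate}
\item $U(\vec w)z_1$ is settled iff $w_1=w_4$, $w_2=w_3$ and $w_5=w_6$;
\item $U(\vec w)z_2$ is settled iff $g(w_1)=h(w_2)$, $w_3=w_6$ and $w_4=w_5$.
\end{enumerate}
Thus both words are settled iff all six candidates are equal to one solution of $J$.
\end{prop}
\begin{proof}
The final debt $z_k$ must be joined to the unique $\bar z_k$. To avoid crossing this arc, $m$ must be joined to the first $\bar m$ if $k=1$, and to the second if $k=2$. The two arcs divide the rows into three pairs, and no other arc can join different pairs. So $U(\vec w)z_1$ is settled iff $R_1R_4$, $R_2R_3$ and $R_5R_6$ are, and $U(\vec w)z_2$ is settled iff $R_1R_2$, $R_3R_6$ and $R_4R_5$ are.

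Take one of these pairs $\{r,s\}$, and suppose that its equation holds. Delete from $E_r(w_r)$ and $E_s(w_s)$ all credits whose subscript is neither $r$ nor $s$. The two remaining words differ only by exchanging debts and credits. Exactly one of the two rows is mirrored, so nested arcs settle the pair.

Conversely, suppose the pair is settled. No row contains a credit with its own subscript. So all arcs run between the two rows, and they are nested. The debts of $E_r(w_r)$ are therefore matched, in order, with credits of $E_s(w_s)$, and vice versa. Write $\sqsubseteq$ for the subsequence relation.

For $\{1,2\}$ we obtain $g(w_1)\sqsubseteq h(w_2)\sqsubseteq g(w_1)$. For $\{3,6\}$, $\{4,5\}$ and $\{5,6\}$ we obtain $w_r\sqsubseteq w_s\sqsubseteq w_r$. For $\{1,4\}$ we obtain $w_4\sqsubseteq w_1$ and $g(w_1)\sqsubseteq g(w_4)$. As $g$ erases no index, comparing lengths gives $w_1=w_4$. The pair $\{2,3\}$ is treated in the same way, with $h$.
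\end{proof}

The words $\theta(U(\vec w))$ are spelled by the walks from a node $\mathsf s$ to a node $\mathsf c$ in a finite directed graph. This graph is a path through six hubs. Hub $r$ carries one loop for each $i\in I$, spelling the $\theta$-image of $E_r(i)$, or of its mirror image if $r$ is even. The path itself spells the images of the markers and of the blocks for index $0$. Walks from $\mathsf s$ to $\mathsf c$ correspond bijectively to tuples $\vec w$. Add two \emph{tails} from $\mathsf c$ to a new node $\mathsf f$, spelling $\theta(z_1)$ and $\theta(z_2)$.

Now split each letter into two edges through a new midpoint. Each edge receives a label in $\{\eps,p,q\}$ and a weight in the free group on $a,b$:
\[
\begin{array}{c|c|c|c}
\text{letter}&\text{first edge}&\text{midpoint}&\text{second edge}\\\hline
a&(p,\ a)&p\wedge\neg q&(\eps,\ 1)\\
\bar a&(\eps,\ 1)&p\wedge\neg q&(p,\ \bar a)\\
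b&(q,\ b)&\neg p\wedge q&(\eps,\ 1)\\
\bar b&(\eps,\ 1)&\neg p\wedge q&(q,\ \bar b)
\end{array}
\]
Call the resulting graph $H$. The weight of a walk is the product of the weights of its edges.

Take a large enough finite set $Q$ of atoms containing $p$ and $q$. Give each node $n\neq\mathsf c$ a name $\nu_n$, and give $\mathsf c$ two names $\nu^1_{\mathsf c},\nu^2_{\mathsf c}$. The names are distinct complete conjunctions of literals over $Q$. Names of midpoints imply the formula in the table, and all other names imply $\neg p\wedge\neg q$. Put $\nu_{\mathsf c}=\nu^1_{\mathsf c}\vee\nu^2_{\mathsf c}$.

\begin{defn}
For each edge of $H$ from $n$ to $n'$ with label $\sigma$, the set $K_J$ contains
\[[\sigma]B(\nu_{n'}\mid\nu_n\vee\nu_{n'}),\]
except that for the first edge of the $k$-th tail, $\nu_n$ is replaced with $\nu^k_{\mathsf c}$. The statement $\chi_J$ is $B(\nu_{\mathsf f}\mid\nu_{\mathsf s}\vee\nu_{\mathsf f})$.
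\end{defn}

Below any $\nu_{\mathsf s}$-world, a model of $K_J$ must reproduce every walk to $\mathsf c$, but it may then choose the tail. A solution makes this choice irrelevant.

\begin{prop}\label{pr:yes}
If $J$ has a solution and $\Gamma$ is strong, then $K_J\vDash_\Gamma\chi_J$.
\end{prop}
\begin{proof}
Let $\vec w$ consist of six copies of a solution, and let $x\vDash\nu_{\mathsf s}$ in a $\Gamma$-structure satisfying $K_J$. By \eqref{eq:below}, we can follow the walk for $\vec w$ from $x$, edge by edge, and reach a world satisfying some $\nu^k_{\mathsf c}$. We can then follow the $k$-th tail to a world $y\vDash\nu_{\mathsf f}$. The word $\theta(U(\vec w)z_k)$ leads from $x$ to $y$, and it is settled by Propositions~\ref{pr:rows} and~\ref{pr:two}. Proposition~\ref{pr:sound} gives $y<x$. By \eqref{eq:below}, $\chi_J$ holds.
\end{proof}

For the converse we must show that the postulates force no further comparisons. We do so by letting each revision shift the worlds of its input by one generator.

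\begin{prop}\label{pr:no}
If $J$ has no solution, some structure generated by a dynamic operator obeying all seven postulates satisfies $K_J$ and falsifies $\chi_J$. If $J$ is blocked, it can be taken to be a base structure whose worlds are exactly the valuations of a finite set of atoms.
\end{prop}
\begin{proof}
\emph{Choosing the tail.} By Proposition~\ref{pr:rows}, for each $\vec w$ there is $\kappa(\vec w)\in\{1,2\}$ such that $U(\vec w)z_{\kappa(\vec w)}$ is not settled. Take a deterministic automaton, possibly infinite, that reads edges of $H$ and outputs $\kappa(\vec w)$ after the walk for $\vec w$. Let $D$ be its set of states, $d_0$ its initial state and $o:D\to\{1,2\}$ its output map. By adding unreachable states, we may assume that $o$ is onto.

If $J$ is blocked, $D$ can be finite. Choose $N\geq1$ such that no partial solution has length $N$. Let $\pi_r$ be the prefix of $w_r$ of length $\min(N,|w_r|)$. Put $\kappa=2$ if $\pi_1=\pi_4$, $\pi_2=\pi_3$ and $\pi_5=\pi_6$, and $\kappa=1$ otherwise. The automaton need only remember the first $N$ loops taken at each odd hub and the last $N$ at each even hub.

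This choice is correct. If $\kappa=1$, then $U(\vec w)z_1$ is not settled. If $\kappa=2$ and $U(\vec w)z_2$ were settled, all the $\pi_r$ would equal one word $\pi$, and $g(w_1)=h(w_2)$. For $|\pi|=N$ this makes $\pi$ a partial solution. For $|\pi|<N$ it makes $\pi=w_1=w_2$ a solution. Both are impossible.

\emph{The worlds.} Take all pairs $(n,d)$ of a node and a state. The pair satisfies $\nu_n$, and if $n=\mathsf c$ it satisfies $\nu_{\mathsf c}^{o(d)}$. An edge of $H$ from $n$ to $n'$ gives an edge from $(n,d)$ to $(n',d')$ with the same label and weight, where $d'$ is the next state of the automaton. At $(\mathsf c,d)$ we keep only the edge into tail $o(d)$. For each valuation of $Q$ that is not a name, add a world with no edges. One of these satisfies $p\wedge q$; call it $\omega$. Atoms outside $Q$ are false everywhere.

\emph{The orders.} Let $\lambda_p(x)=\bar a$ if $x\vDash p$, let $\lambda_q(x)=\bar b$ if $x\vDash q$, and let $\lambda_\sigma(x)=1$ in all other cases, for $\sigma\in\{\eps,p,q\}$. Put $y<_\sigma x$ if $y=\omega\neq x$, or if some non-empty walk from $x$ to $y$ has a weight $\gamma$ with
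\begin{equation}\label{eq:order}
\lambda_\sigma(x)^{-1}\,\gamma\,\lambda_\sigma(y)\in C.
\end{equation}
This relation is transitive because $C$ is closed under products.

Suppose there were an infinite descending sequence, possibly with repetitions. It would contain worlds $y<_\sigma x$ over the same node of $H$. Then $\lambda_\sigma(x)=\lambda_\sigma(y)$, so some non-empty closed walk of $H$ has weight in $C$. This walk stays in the loops of one hub $r$, and rotating it to start at the hub conjugates its weight. By Propositions~\ref{pr:cone} and~\ref{pr:two}, some non-empty product of blocks of row $r$ is settled. But such a product has a debt with subscript $r$ and no credit with that subscript. So $<_\sigma$ is irreflexive and well-founded. Let $\leq_\sigma$ be its reflexive closure.

\emph{The postulates.} We treat $p$, as $q$ is symmetric. Comparisons with $\omega$ never change. For other worlds, the left side of \eqref{eq:order} with $\sigma=p$ is as follows.
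\begin{itemize}
\item If $x,y\vDash p$, it is $a\gamma\bar a$, which lies in $C$ iff $\gamma$ does. This gives DP-1.
\item If $x,y\vDash\neg p$, it is $\gamma$. This gives DP-2.
\item If only $y$ satisfies $p$, it is $\gamma\bar a$, which lies in $C$ if $\gamma$ does. This gives DP-3, and also DP-4 and Ind, since $\leq$ is antisymmetric.
\item If only $x$ satisfies $p$, it is $a\gamma$, and $a\gamma\in C$ implies $\gamma=\bar a(a\gamma)\in C$. This gives DP-4$'$.
\end{itemize}
Faith holds because both of its sets are $\{\omega\}$.

\emph{The statements.} For a single edge with label $\sigma$, the left side of \eqref{eq:order} is $1$, by the table. So $K_J$ holds by \eqref{eq:below}. A walk from $(\mathsf s,d_0)$ to a $\nu_{\mathsf f}$-world has weight $\theta(U(\vec w)z_{\kappa(\vec w)})$ for some $\vec w$, which is not in $C$. So $\chi_J$ fails.

\emph{The final form.} If $D$ is finite, take a finite set $Q'$ of fresh atoms with $2^{|Q'|}$ at least the number of worlds. Every valuation of $Q$ is realised, so there is a map from the valuations of $Q\cup Q'$ onto our worlds that preserves the values of $Q$. Pull the three relations $\leq_\sigma$ back along this map. This preserves the postulates and the truth values of our statements. Every preorder on these valuations is induced by a finite P-graph, as in Fact~\ref{fa:base}.

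In either case, let the operator revise the initial model by $p$ and by $q$ as described, and use lexicographic revision for all other arguments.
\end{proof}

\section{Negative Results}

We can now prove the main result.

\begin{theo}\label{th:main}
Let $\Gamma$ be strong, for instance DP-1 to DP-4 with or without Faith and Ind. The following hold already for statements with $\sigma\in\{\eps,p,q\}$.
\begin{enumerate}
\item $\vDash_\Gamma$ is undecidable.
\item $\vDash^b_\Gamma$ is not recursively enumerable.
\item Some failures of $\vDash_\Gamma$ have only infinite countermodels.
\end{enumerate}
Moreover, entailment is undecidable over every class of $\Gamma$-structures containing those generated, on the full sets of valuations of finite sets of atoms, by dynamic operators obeying all seven postulates.
\end{theo}
\begin{proof}
Over such a class, $K_J$ entails $\chi_J$ if $J$ is solvable and does not if $J$ is blocked, by Propositions~\ref{pr:yes} and~\ref{pr:no}. Fact~\ref{fa:post} gives undecidability. This covers $\vDash_\Gamma$ and $\vDash^b_\Gamma$. The complement of the latter is recursively enumerable by Fact~\ref{fa:base}, which gives item 2.

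Finally, $K_J\vDash_\Gamma\chi_J$ iff $J$ is solvable. If every failure had a finite countermodel, the unsolvable instances would be recursively enumerable, and solvability would be decidable.
\end{proof}

Dynamic Preference Logic has a universal modality $A$, modalities $[\leq]$ and $[<]$, and a modality $[\star\varphi]$ for revision by an operator $\star$. It expresses $B(\beta\mid\alpha)$ as $A((\alpha\wedge[<]\neg\alpha)\to\beta)$, and our other statements by prefixing $[\star p]$ or $[\star q]$.

\begin{coro}\label{co:dpl}
Let $\Gamma$ be strong. The set of formulas of Dynamic Preference Logic valid for all dynamic operators satisfying $\Gamma$ is undecidable, and this logic lacks the finite model property. The formulas valid for these operators on all finite models are not recursively enumerable.
\end{coro}
\begin{proof}
Any three orders $\leq,\leq_p,\leq_q$ satisfying $\Gamma$ come from a dynamic operator satisfying $\Gamma$, which acts lexicographically on all other arguments. So, for $\sigma\in\{\eps,p,q\}$, the translation of $\bigwedge K\to\chi$ is valid iff $K\vDash_\Gamma\chi$. By Fact~\ref{fa:base}, it is valid on finite models iff $K\vDash^b_\Gamma\chi$. Apply Theorem~\ref{th:main}.
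\end{proof}

One might still hope for a representation theorem, stated in a richer language. To make this precise, take a finite set $Q$ of atoms and fix one formula over $Q$ from each equivalence class, with atoms representing themselves. A \emph{table} over $Q$ assigns a truth value to each statement built from these formulas in which $\sigma$ has length at most one. It records the agent's two-step revision behaviour, which is what the syntactic postulates of Darwiche and Pearl constrain.

\begin{coro}\label{co:rep}
Let $\Gamma$ be strong. It is undecidable whether a given table, over a given $Q$, is realised by a $\Gamma$-structure. Moreover, no recursively enumerable family of uniformly decidable conditions on tables defines the tables realised by base $\Gamma$-structures.
\end{coro}
\begin{proof}
Given $K$ and $\chi$ with $\sigma\in\{\eps,p,q\}$, list the finitely many tables over their atoms that make $K$ true and $\chi$ false. Entailment holds iff none of them is realised. Deciding realisability would thus decide $\vDash_\Gamma$. Given a family as in the second claim, we could enumerate the tables not realised by base $\Gamma$-structures, by searching for a violated condition. Then $\vDash^b_\Gamma$ would be recursively enumerable on these statements.
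\end{proof}

\section{Decidable Cases}

The negative results need orders that are not total. From a countermodel with total orders, keep one world refuting $\chi$, one minimal $\alpha$-world for each premise, and one $\leq_\sigma$-minimal $\varphi$-world for each $\sigma\varphi\in T$, where these exist. What remains is a countermodel of linear size.

They also need each of the first three postulates, and a second revision. Call $\Gamma$ \emph{standard} if it omits DP-4$'$, contains DP-3 whenever it contains DP-4 or Ind, and contains DP-1 whenever it contains Faith.

\begin{theo}\label{th:dec}
Let $\Gamma$ be standard. Then $\vDash_\Gamma$ is recursively enumerable, and it is decidable iff $\Gamma$ omits at least one of DP-1, DP-2 and DP-3. Its restriction to problems with $T=\{\eps,\varphi\}$, for a single input $\varphi$, is always decidable.
\end{theo}

We first eliminate Faith. Under DP-1, if $\ext\varphi\neq\emptyset$, Faith is equivalent to $\Min_{\leq_*}W\subseteq\ext\varphi$. Indeed, this inclusion and well-foundedness give $\Min_{\leq_*}W=\Min_{\leq_*}\ext\varphi$, which equals $\Min_\leq\ext\varphi$ by DP-1. So Faith at $\sigma\varphi\in T$ says that $B(\bot\mid\varphi)$ or $[\sigma\varphi]B(\varphi\mid\top)$ holds. Entailment with Faith is thus a finite conjunction of entailments without it, over the same $T$. For the rest of this section, $\Gamma$ is standard and omits Faith.

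We describe countermodels by a game. Let $\chi$ be $[\sigma_0]B(\beta_0\mid\alpha_0)$. A \emph{type} is a valuation of the atoms occurring in $K$ and $\chi$. Builder starts with a type $t_0\vDash\alpha_0\wedge\neg\beta_0$. In round $n\geq1$, Challenger picks a premise $[\sigma_n]B(\beta\mid\alpha)$ with $t_{n-1}\vDash\alpha\wedge\neg\beta$, and Builder answers with a type $t_n\vDash\alpha\wedge\beta$.

On the positions of a play, let $\to_\sigma$, for $\sigma\in T$, be the least transitive relations containing the \emph{steps} $n-1\to_{\sigma_n}n$ and closed under these \emph{transfers}:
\begin{enumerate}
\item[(T1)] if DP-1 is in $\Gamma$ and $t_i,t_j\vDash\varphi$, then $i\to_\sigma j$ iff $i\to_{\sigma\varphi}j$;
\item[(T2)] if DP-2 is in $\Gamma$ and $t_i,t_j\vDash\neg\varphi$, then $i\to_\sigma j$ iff $i\to_{\sigma\varphi}j$;
\item[(T3)] if DP-3 is in $\Gamma$, $t_i\vDash\neg\varphi$ and $t_j\vDash\varphi$, then $i\to_\sigma j$ implies $i\to_{\sigma\varphi}j$.
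\end{enumerate}
We regard $T$ as a tree in which the edge between $\sigma$ and $\sigma\varphi$ has input $\varphi$. Note that $i\to_\sigma j$ implies $i<j$ and depends only on the steps from $i$ to $j$.

A \emph{refutation} is a pair $0\to_{\sigma_0}j$ with $t_j\vDash\alpha_0$. A \emph{repetition} is a pair $i\to_\sigma j$ with $t_i=t_j$ and $\sigma\in\{\sigma_i,\sigma_{i+1}\}$. Builder loses if he cannot move or a refutation occurs. In the \emph{long game} he also loses if some $\to_\sigma$ has an infinite chain. In the \emph{short game} he also loses if a repetition occurs. He wins all other plays.

\begin{fact}\label{fa:rep}
Suppose $\Gamma$ contains DP-1 or DP-2. If $i\to_\tau j$, $t_i=t_j$ and $\sigma_i=\sigma_j$, then $(i,j)$ is a repetition.
\end{fact}
\begin{proof}
With both postulates, a pair of equal types transfers across every edge of $T$.

Without DP-2, every transfer requires the right end of the pair to satisfy the input. The rightmost branch of a derivation of $i\to_\tau j$ ends in a step labelled $\sigma_j$. So $t_j$ satisfies all inputs on the path in $T$ from $\tau$ to $\sigma_j$, and (T1) gives $i\to_{\sigma_j}j$.

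Without DP-1, every transfer requires the left end to falsify the input. The leftmost branch and (T2) likewise give $i\to_{\sigma_{i+1}}j$.
\end{proof}

\begin{prop}\label{pr:game}
$K\nvDash_\Gamma\chi$ iff Builder has a winning strategy in the long game. If $\Gamma$ contains DP-1 or DP-2, the same holds for the short game.
\end{prop}
\begin{proof}
Given a countermodel, Builder maintains a world $x_n$ that is $\leq_{\sigma_n}$-minimal among the worlds of its type $t_n$. He starts with a world refuting $\chi$. When Challenger picks $[\sigma_{n+1}]B(\beta\mid\alpha)$, he takes $x'_n\leq_{\sigma_{n+1}}x_n$ that is $\leq_{\sigma_{n+1}}$-minimal of type $t_n$. This world satisfies $\alpha\wedge\neg\beta$. By the premise, some $x_{n+1}<_{\sigma_{n+1}}x'_n$ is minimal in $\ext\alpha$ and satisfies $\beta$. Builder plays its type.

Both $x_i,x_{i+1},\dots,x_j$ and $x'_i,x_{i+1},\dots,x_j$ descend according to the steps. By induction on derivations, $i\to_\sigma j$ therefore implies $x_j<_\sigma x_i$ and $x_j<_\sigma x'_i$. Minimality excludes refutations and repetitions, and well-foundedness excludes infinite chains. So Builder wins both games.

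Conversely, take a winning strategy in the long game. The worlds are the finite plays that follow it, each valued by its last type. Put $y<_\sigma x$ if $y$ extends $x$ and their last positions are related by $\to_\sigma$. These are well-founded strict orders. The transfers give the required postulates among DP-1 to DP-3, and by antisymmetry DP-3 gives DP-4 and Ind. Builder's answers make the premises true, and the initial world refutes $\chi$.

Finally, if $\Gamma$ contains DP-1 or DP-2, every infinite chain contains a repetition, by Fact~\ref{fa:rep}. A winning strategy for the short game then wins the long game too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
We distinguish four cases.

\emph{Case 1: $\Gamma$ contains neither DP-1 nor DP-2.} The sequences of steps whose ends are related by $\to_\sigma$ form a regular language $L_\sigma$. This is clear for $\eps$. The language $L_{\sigma\varphi}$ consists of the non-empty concatenations of steps labelled $\sigma\varphi$ and, under DP-3, of words in $L_\sigma$ going from $\neg\varphi$ to $\varphi$. So the long game has an $\omega$-regular winning condition. Such games on finite graphs are effectively solvable (B\"uchi and Landweber 1969).

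\emph{Case 2: $\Gamma$ contains exactly one of DP-1 and DP-2.} Suppose it contains DP-1. We claim that if $i'\to_\tau j'$ occurs in a derivation of $i\to_\tau j$, then $j'=j$ or $j'\to_\tau j$.

Use induction on the length of the branch between the two occurrences. If the branch passes through another pair with subscript $\tau$, split it there. If it is a single use of transitivity, the claim is clear. Otherwise it begins and ends with transfers across the same edge $\{\tau,\tau'\}$ of $T$. By induction, $j'=j$ or $j'\to_{\tau'}j$. Both $t_{j'}$ and $t_j$ satisfy the input of that edge, so (T1) proves the claim. If $\Gamma$ contains DP-2 instead, the symmetric argument gives $i=i'$ or $i\to_\tau i'$.

Say that a branch of a derivation \emph{turns} when it takes different sides at two successive uses of transitivity. Across a turn, both ends of the pair move strictly inwards. Hence there is a computable $N$ such that any branch with more than $N$ turns contains two strictly nested pairs, both strictly inside the conclusion, with the same data $(\tau,t_i,\sigma_i,t_j,\sigma_j)$. By the claim and Fact~\ref{fa:rep}, a repetition then occurs before the right end of the conclusion.

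So the short game is unchanged if we admit only derivations with at most $N$ turns on each branch. These derivations are described by a context-free grammar whose nonterminals record the subscript, the two end types, the number of turns so far and the side last taken. This grammar is not self-embedding, so its languages are effectively regular (Chomsky 1959). The short game is thus a safety game on a finite graph, and is decidable.

\emph{Case 3: $\Gamma$ contains DP-1 and DP-2, but not DP-3.} Replace each edge of $T$ with two parallel edges, one for each truth value of its input. Let $X$ be the universal cover of this graph, that is, the tree of non-backtracking walks from $\eps$. Each type selects a copy of $T$ in the doubled graph. Assign to position $n$ a lift $S_n\subseteq X$ of the copy selected by $t_n$, and write $S_n(\sigma)$ for its vertex over $\sigma$. The lifts are fixed by requiring that $S_0(\eps)$ be the empty walk and that $S_n(\sigma_n)=S_{n-1}(\sigma_n)$. We claim that, for $i<j$,
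\begin{equation}\label{eq:cover}
i\to_\sigma j\quad\text{iff}\quad S_i(\sigma)=S_j(\sigma).
\end{equation}
The relation on the right contains the steps and is closed under transitivity, (T1) and (T2). This gives one direction.

For the other, use induction on $j-i$. We first find $\tau$ with $S_i(\tau)=S_j(\tau)$ and $i\to_\tau j$. If $j=i+1$, take $\tau=\sigma_j$. Otherwise, the subtrees $S_i$, $S_j$ and $S_{i+1}\cup\dots\cup S_{j-1}$ meet pairwise, so they have a common vertex. It is $S_k(\tau)$ for some $i<k<j$, and induction gives $i\to_\tau k\to_\tau j$. Now $S_i$ and $S_j$ share the whole path between their vertices over $\tau$ and $\sigma$. So $t_i$ and $t_j$ agree on the inputs along it, and transfers give $i\to_\sigma j$.

Keep $t_n$ in a finite control and the walk $S_n(\eps)$ on a stack. Each round appends a walk of bounded length and cancels backtracking, so this is a pushdown game. By \eqref{eq:cover}, refutations correspond to a computable finite set of configurations. As $X$ is locally finite, an infinite chain exists iff some configuration recurs infinitely often. Continue plays that Builder has lost by a loop, and finite plays that he has won by pushing forever. Challenger then wins iff some configuration is visited infinitely often. Pushdown games with this condition are effectively solvable (Cachat, Duparc and Thomas 2002).

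\emph{Case 4: $\Gamma$ contains DP-1, DP-2 and DP-3.} Undecidability follows from Theorem~\ref{th:main}. The short game is finitely branching, and Builder can lose it only at a finite stage. By K\"onig's lemma, he has no winning strategy iff Challenger can force a win within some bounded number of rounds. So $\vDash_\Gamma$ is recursively enumerable.

Suppose now that $T=\{\eps,\varphi\}$. Then $X$ is a line, which we identify with $\mathbb Z$ so that even vertices lie over $\eps$, lifts for $\neg\varphi$ are the edges $\{2k,2k+1\}$, and lifts for $\varphi$ are the edges $\{2k-1,2k\}$. Let $\ell_n$ be the lower end of $S_n$. It changes by at most one in each step. By induction on derivations, $i\to_\sigma j$ implies $S_j(\sigma)\leq S_i(\sigma)$, and hence $\ell_j\leq\ell_i+1$.

On the other hand, $i<j$ and $\ell_j\leq\ell_i$ imply $i\to_\varphi j$. Indeed, positions of equal level are related by Case 3, and a step that lowers the level is labelled $\varphi$ or transfers by (T3). It suffices to cut the play at the steps that first reach each lower level. If also $t_i=t_j$, the pair is a repetition.

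So, with $N$ types, a play without repetitions never falls by $N$ levels, and never has the same type twice at the same level. The first refutation or repetition therefore spans $O(N^2)$ steps, and the short game is again a finite safety game.
\end{proof}

\section{Related Work}

The closest work is that of Souza, Moreira and Vieira (2019), whose models and postulates we have used. Their negative result concerns one policy, natural revision, which no transformation of P-graphs induces. Ours concerns the consequences common to all policies that satisfy the postulates. The same authors characterise postulates by axioms of Dynamic Preference Logic (Souza, Moreira and Vieira 2017; Souza, Vieira and Moreira 2021). Corollary~\ref{co:dpl} is compatible with such characterisations, since a class of operators can be definable without having a decidable logic.

Souza and Moreira (2019) restrict worlds to distinct valuations of a fixed finite set of atoms. There are then finitely many models, and our entailment problem can be decided by enumeration. Theorem~\ref{th:main} shows that decidability is lost when entailment is required to hold in every finite extension of the vocabulary.

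Revision with partial orders was studied by Katsuno and Mendelzon (1991), and its iteration by Benferhat, Lagrue and Papini (2005). For a single order, Kraus, Lehmann and Magidor (1990) characterise conditional beliefs by finitely many rules. For total orders, Darwiche and Pearl (1997) characterise their constraints by four postulates. Corollary~\ref{co:rep} says that these two theorems have no effective common extension. Other limits on characterisation are known. Ben-Naim (2006) rules out finite characterisations of a given form for distance-based revision, and Tur\'an and Yaggie (2015) use finite model theory to study which classes of partial orders admit postulates. Those arguments concern definability in a fixed language and do not proceed by undecidability.

Several of our tools are borrowed. Obtaining undecidability from context-free sets of paths is familiar from non-regular dynamic logic (Harel, Pnueli and Stavi 1983) and from grammar logics (Fari\~nas del Cerro and Penttonen 1988). There the grammar is chosen for the purpose, whereas here it is dictated by the postulates. The description of products of conjugates by non-crossing arcs is known from the study of quasipositive words (Orevkov 2004). Revision by shifting ranks is due to Spohn (1988), and Darwiche and Pearl use a variant of it as a model of their postulates.

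\section{Conclusion}

On preference models, the postulates of Darwiche and Pearl make comparisons compose as in an ordered free group. With two revision inputs, this is enough to encode Post's problem in an agent's conditional beliefs. The logic of the postulates is therefore undecidable, it has no effective axiomatisation over finite priority graphs, and it admits no representation theorem with decidable conditions.

The results also indicate where automated reasoning remains possible. One may require total orders or fix a finite set of worlds. Over arbitrary preference models, one may consider a single revision, or give up DP-2 while keeping DP-1, DP-3, DP-4, Ind and Faith. We have not classified the sets of postulates that are neither strong nor standard, nor determined the exact complexity of the decidable cases.

\section*{References}
\small
\begin{description}
\item Alchourr\'on, C.; G\"ardenfors, P.; and Makinson, D. 1985. On the logic of theory change: partial meet contraction and revision functions. \emph{Journal of Symbolic Logic} 50.
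\item Ben-Naim, J. 2006. Lack of finite characterizations for the distance-based revision. In \emph{Proc.\ KR}.
\item Benferhat, S.; Lagrue, S.; and Papini, O. 2005. Revision of partially ordered information: axiomatization, semantics and iteration. In \emph{Proc.\ IJCAI}.
\item Booth, R., and Meyer, T. 2006. Admissible and restrained revision. \emph{Journal of Artificial Intelligence Research} 26.
\item B\"uchi, J.~R., and Landweber, L.~H. 1969. Solving sequential conditions by finite-state strategies. \emph{Transactions of the AMS} 138.
\item Cachat, T.; Duparc, J.; and Thomas, W. 2002. Solving pushdown games with a $\Sigma_3$ winning condition. In \emph{Proc.\ CSL}.
\item Chomsky, N. 1959. On certain formal properties of grammars. \emph{Information and Control} 2.
\item Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. \emph{Artificial Intelligence} 89.
\item Fari\~nas del Cerro, L., and Penttonen, M. 1988. Grammar logics. \emph{Logique et Analyse} 121--122.
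\item Harel, D.; Pnueli, A.; and Stavi, J. 1983. Propositional dynamic logic of nonregular programs. \emph{Journal of Computer and System Sciences} 26.
\item Hopcroft, J., and Ullman, J. 1979. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley.
\item Jin, Y., and Thielscher, M. 2007. Iterated belief revision, revised. \emph{Artificial Intelligence} 171.
\item Katsuno, H., and Mendelzon, A. 1991. Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence} 52.
\item Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44.
\item Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55.
\item Liu, F. 2011. \emph{Reasoning about Preference Dynamics}. Springer.
\item Orevkov, S.~Yu. 2004. Quasipositivity problem for 3-braids. \emph{Turkish Journal of Mathematics} 28.
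\item Souza, M., and Moreira, \'A. 2019. Bringing belief base change into dynamic epistemic logic. arXiv:1912.10515.
\item Souza, M.; Moreira, \'A.; and Vieira, R. 2017. Dynamic preference logic as a logic of belief change. In \emph{Proc.\ DaL\'i}.
\item Souza, M.; Moreira, \'A.; and Vieira, R. 2019. Iterated belief base revision: a dynamic epistemic logic approach. In \emph{Proc.\ AAAI}. arXiv:1902.06178.
\item Souza, M.; Vieira, R.; and Moreira, \'A. 2021. Dynamic preference logic meets iterated belief change: representation results and postulates characterization. \emph{Theoretical Computer Science}.
\item Spohn, W. 1988. Ordinal conditional functions: a dynamic theory of epistemic states. In \emph{Causation in Decision, Belief Change, and Statistics}. Kluwer.
\item Tur\'an, Gy., and Yaggie, J. 2015. Characterizability in belief revision. In \emph{Proc.\ IJCAI}.
\item van Benthem, J. 2007. Dynamic logic for belief revision. \emph{Journal of Applied Non-Classical Logics} 17.
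\end{description}

\end{document}
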